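\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\osc}{\operatorname{osc}}

\title{Two Numbers per Node: A Universal Embedding Objective\\ without Spurious Local Minima for Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many graph embedding methods treat the node vectors as free variables and fit them by gradient descent on a sum of local terms. Convexity makes such an objective easy to minimize, but confines it to the power of the Weisfeiler--Leman test. We construct a single nonconvex objective with two-dimensional embeddings, in which each term sees only a node's type, degree and vector, and the sum of its neighbors' vectors. On every connected graph with at least two nodes, 1) all second-order stationary points are global minimizers, 2) at each minimizer, one coordinate of any node determines the whole graph and the position of that node, and 3) gradient descent with a small enough step size converges to a minimizer from almost every start. Hence every isomorphism-invariant node function on these graphs is a continuous function of the computed embedding. With a third coordinate and a loss chosen for the target, every second-order stationary point approximates a given continuous invariant function of bounded node attributes. The losses are not finite neural networks, and we claim no convergence rate for them. High precision is unavoidable: for some property of $n$-node graphs, the dimension times the number of bits of precision must be $\Omega(n^2)$. For each fixed $n$, dimension $O(n^2)$ allows polynomial precision and polynomially many descent steps.
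\end{abstract}

\section{Introduction}
A node embedding assigns a short vector to each node of a graph, so that later tasks can be solved from the vectors alone. One way to obtain it is to ask each vector to fit its neighborhood, and to minimize the total misfit. GESF \cite{gesf} and its successor PINE \cite{pine} take this approach in a very general form. They predict the vector of a node by a learned set function of its neighbors, and they optimize the vectors by a gradient method. Their goal is one universal mechanism for homogeneous and heterogeneous graphs, with a small embedding dimension.

The guarantee in \cite{gesf} concerns a single neighborhood: sums of encoded neighbors can approximate any continuous partially permutation invariant function. It leaves open what the minimizers know about the \emph{graph}, whether a fixed dimension is enough, and whether gradient descent finds them. These requirements appear to conflict. Convex objectives cannot see past the Weisfeiler--Leman test, nonconvex objectives can trap a descent method, and universal sum decompositions need a width that grows with the number of inputs \cite{wagstaff}.

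We show that the requirements are compatible, provided that the term of a node may use its own vector as a separate argument. We construct one objective that, on all connected graphs with at least two nodes,
\begin{itemize}
\item uses two numbers per node and plain summation over neighbors, and is given neither node identifiers nor the size of the graph;
\item has no spurious local minima, and has a direction of negative curvature at every stationary point that is not a global minimizer;
\item stores at every minimizer, in every node, a complete description of the graph and of that node's position.
\end{itemize}
We then extend the construction to continuous attributes. We also show that its saddle points and its need for high precision cannot be removed.

The main obstacle is that a local objective cannot tell a graph from its covers at first order. Every stationary point on a small graph reappears on infinitely many larger graphs, where it describes the wrong graph. All of these copies must be unstable, while the original is a global minimizer. Our objective keeps exactly one node in a concave region of the loss. A conservation law holds one such node in place, but any two of them can trade against each other and lower the objective. The remaining work is to number the nodes and spread the description of the graph without creating new local minima.

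\section{Related Work}
We group earlier results by the way in which the embedding is produced.

\paragraph{Set Functions and Message Passing}
Sum decompositions of invariant functions were studied in \cite{zaheer} and extended to several node types in \cite{gesf,pine}. Uniform approximation of all continuous invariant functions of $n$ scalars needs pooled width at least $n$ \cite{wagstaff}; see \cite{syed} for vector inputs. Message-passing networks are bounded by color refinement, the one-dimensional Weisfeiler--Leman test \cite{xu,morris}. Identifiers or random features make them universal on graphs of bounded size \cite{loukas,abboud}. The closest result for all sizes is due to Rosenbluth and Grohe \cite{rg}, who compute every computable invariant function on connected graphs by a recurrent network with random features. Their network is finite and has polynomial overhead, which we do not claim. It receives the graph size as input and runs a program from a prescribed initial state.

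\paragraph{Equilibria and Energy Minimization}
Implicit graph networks usually ensure a unique solution by contraction \cite{scarselli,gu} or by a convex energy \cite{solodova}. Aggregation of a set by energy minimization was proposed in \cite{bartunov}. Liu \cite{liu} drops uniqueness and realizes equivariant set-valued maps, on graphs with a fixed number of nodes, as attractors of a message-passing iteration. Our result concerns one objective function for all sizes, and it describes all local minima of that function.

\paragraph{Nonconvex Landscapes and Anonymous Networks}
Objectives whose non-optimal stationary points are strict saddles are known for problems such as orthogonal tensor decomposition \cite{ge}, and gradient descent almost never converges to a strict saddle \cite{lee,pp}. The covering obstruction goes back to Angluin \cite{angluin}. Correctness from arbitrary initial states is the aim of self-stabilization \cite{dijkstra}. That every node can hold and locally verify a copy of the graph, and that $n^2$ bits may be needed, is known for locally checkable proofs \cite{gs}. Our construction also borrows three familiar ideas: condensation on a single site \cite{evans}, superincreasing sequences \cite{mh}, and continuous relaxations of assignment constraints \cite{ht}.

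\section{A Universal Embedding Model based on a Local Objective}
We first define local objectives. We then state the main theorem and extend it to attributes. All proofs are in the Supplemental Material.

\subsection{Local objectives}
Throughout, a graph $G$ is finite, simple, undirected and \emph{connected}, and has $n\ge2$ nodes. Each node $v$ has a type $k(v)\in[K]$, and isomorphisms preserve types. A \emph{local objective} of dimension $d$ is a function of the embeddings $x^v\in\R^d$ of the form
\begin{equation}\label{eq:local}
\cL_G(X)=\sum_v \ell_{k(v)}\Big(x^v,\ \sum_{u\sim v}\psi_{k(u)}(x^u)\Big),
\end{equation}
where the $C^1$ functions $\ell_k,\psi_k$ do not depend on $G$. If $\ell_k>0$, put $\phi_k(x,s)=x-\sqrt{\ell_k(x,s)}\,e_1$. Then \eqref{eq:local} is the representation error
\[
\sum_v\Big\|x^v-\phi_{k(v)}\Big(x^v,\ \sum_{u\sim v}\psi_{k(u)}(x^u)\Big)\Big\|^2 .
\]
This is the one-step unsupervised loss of GESF with one change: $\phi_k$ receives $x^v$ as a separate argument. Our constructions use this change.

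A \emph{second-order stationary point} (SOSP) has zero gradient and positive semidefinite Hessian. Every local minimizer of a $C^2$ function is an SOSP. We take $\psi_k(x)=(x,1)$. The term of node $v$ can then use the Laplacian $(Lp)_v=\sum_{u\sim v}(p_v-p_u)$ of any coordinate $p$.

\subsection{The universal objective}
A \emph{numbering} of $G$ is a bijection $\pi$ from its nodes to $\{0,\dots,n-1\}$, and $G^\pi$ is the resulting graph on these integers. A \emph{view} is a pair $(H,i)$, where $H$ is a connected typed graph on $\{0,\dots,n-1\}$ for some $n\ge2$, and $i$ is one of its nodes.

\begin{theorem}\label{thm:main}
For every $K$ there are positive $C^3$ functions $\ell_1,\dots,\ell_K$ on $\R^3$, and an injective map $\code$ from views to $(0,1)$ whose image accumulates only at $0$, with the following property. For every connected graph $G$ with $n\ge2$ nodes, the objective
\begin{equation}\label{eq:obj}
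\cL_G(p,y)=\sum_v\ell_{k(v)}\big((Lp)_v,\ (Ly)_v,\ y_v\big),\qquad x^v=(p_v,y_v)\in\R^2,
\end{equation}
satisfies:
\begin{enumerate}
\item[(a)] its sublevel sets are compact, up to adding a constant to $p$;
\item[(b)] every SOSP is a global minimizer;
\item[(c)] up to that constant there are exactly $n!$ global minimizers, one for each numbering $\pi$, and the minimizer for $\pi$ has $y_v=\code(G^\pi,\pi(v))$ at every node $v$.
\end{enumerate}
\end{theorem}

Part (a) shows that the bad local minima have not merely been moved to infinity. Connectedness is needed because \eqref{eq:local} splits over components. The objective performs three tasks at once.

\paragraph{Counting}
The vector $q=Lp$ ranges over all vectors with sum zero. The loss is convex in $q_v$ below $-1$ and concave above it. At an SOSP exactly one node, the \emph{leader}, is in the concave part. Balancing the derivatives gives $q_v=4(n-1)^2$ at the leader and $q_v=-4(n-1)$ elsewhere. So every term of the objective has access to $n$.

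\paragraph{Numbering}
The other nodes place $(Ly)_v$ in wells at rapidly increasing levels. These values also sum to zero with the leader's, so the leader can penalize their total. If some well is empty or shared, this penalty pushes a node over a barrier.

\paragraph{Encoding}
A small perturbation turns the final condition into a linear system $(L+T)y=c+b$, with a generic diagonal matrix $T$ and a generic vector $b$. Each coordinate of the solution determines the numbered graph.

\begin{corollary}\label{cor:gd}
Consider the objective \eqref{eq:obj} on connected graphs with at least two nodes.
\begin{enumerate}
\item[(a)] For every real isomorphism-invariant function $F(G,v)$ there is a continuous $g:(0,1)\to\R$ such that $g(y_v)=F(G,v)$ for all $G$, all $v$ and all SOSPs.
\item[(b)] For every $G$ and every bounded set $\Omega$ of starting points there is $\alpha_0>0$ such that gradient descent, with any fixed step size in $(0,\alpha_0)$, converges to a global minimizer from almost every point of $\Omega$.
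\end{enumerate}
\end{corollary}

Only the readout $g$ depends on the task. All nodes hold the same numbered graph, so a readout can also return one consistent solution of a task with several answers, such as an optimal coloring.

\subsection{Continuous node attributes}
Attributes were left as future work in \cite{gesf}. Let each node carry an attribute $a_v$ in a compact set $\mathcal A\subset\R^D$. A type can be included in the attribute.

\begin{theorem}\label{thm:attr}
Let $F(G,a,v)$ be isomorphism-invariant, and continuous in $a$ for each $G$ and $v$. For every $\epsilon>0$ there are a positive $C^3$ function $\ell$ and a continuous $g:(0,1)\to\R$ with the following property. For every connected $G$ with $n\ge2$ nodes and every $a\in\mathcal A^n$, each SOSP of
\[
\sum_v\ell\big((Lp)_v,\ (Ly)_v,\ y_v,\ w_v,\ a_v\big),\qquad x^v=(p_v,y_v,w_v)\in\R^3,
\]
has value within $\epsilon$ of the minimum and satisfies $|g(y_v)-F(G,a,v)|\le\epsilon$ for all $v$. Sublevel sets are compact up to adding a constant to $p$. Gradient descent converges to an SOSP in the sense of Corollary~\ref{cor:gd}(b).
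\end{theorem}

Only $p$, $y$ and the constant $1$ are summed over neighbors. On complete graphs the theorem covers every continuous partially permutation invariant function on a compact domain of this form. Pooled width three is therefore enough when the output is defined by minimization, whatever the number and dimension of the inputs. This does not contradict \cite{wagstaff}, because the minimizer reached need not depend continuously on the attributes.

\section{Limits of Local Objectives}
The objective of Theorem~\ref{thm:main} has saddle points, and it packs a graph into one number. This section shows that saddle points and high precision are both necessary.

\subsection{Comparison with convex and exactly solved models}
The next statement applies the classical covering argument \cite{angluin,leighton}.

\begin{proposition}\label{prop:wl}
Suppose that a local objective has a stationary point on every connected graph, and that $g(x^v)=F(G,v)$ at every stationary point. Then $F(G,v)=F(G',v')$ whenever color refinement does not distinguish $v$ from $v'$. The same holds with exact solutions of the GESF equation, for any filter that is a function of the adjacency matrix, in place of stationary points.
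\end{proposition}

So an objective whose stationary points are all global minimizers is bounded by color refinement. Theorem~\ref{thm:main} shows that this bound disappears when the requirement is made only of SOSPs.

\begin{example}
On the triangle, a minimizer of \eqref{eq:obj} has $Lp=(16,-8,-8)$. Repeating it around the hexagon gives a stationary point with two leaders, at which every node reports a triangle. This point is a strict saddle. The minimizers on the hexagon have one entry of $Lp$ equal to $100$ and five equal to $-20$.
\end{example}

\subsection{Dimension and precision}
Here all nodes have one type, and a \emph{property} is an isomorphism-invariant function $F(G)\in\{\pm1\}$ of connected $n$-node graphs.

\begin{definition}
A local objective and a readout $g:\R^d\to\{\pm1\}$ \emph{decide $F$ with precision $M\ge2$} if there is a cube $[-M_0,M_0]^{dn}$, with $M_0\le M$, such that for every $G$: the objective attains its minimum in the cube; it is $M$-Lipschitz there in the maximum norm; and every point of the cube with value within $1/M$ of the minimum has $g(x^v)=F(G)$ for all $v$.
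\end{definition}

\begin{theorem}\label{thm:prec}
\begin{enumerate}
\item[(a)] For all large $n$ there is a property that can be decided in dimension $d$ with precision $M$ only if $d\log M=\Omega(n^2)$.
\item[(b)] For each $n\ge2$ there is a $C^3$ local objective of dimension $O(n^2)$, depending on $n$, that decides every property with precision $n^{O(1)}$ and a suitable readout. For an absolute constant $C$, the readout is correct wherever $\|\nabla\cL_G\|\le n^{-C}$ and $\nabla^2\cL_G\succeq-n^{-C}I$. From any start with entries in $[-1,1]$, such a point is reached by $n^{O(1)}$ gradient and negative-curvature steps.
\end{enumerate}
\end{theorem}

At polynomial precision, the dimension needed for universality is thus $n^2$ up to a logarithmic factor.

\section{Conclusion and Future Work}
One local objective with two numbers per node is universal on connected graphs of all sizes and has no spurious local minima. Several questions remain. We do not know whether one number per node is enough. We have not treated the literal GESF parametrization, in which a node's own vector is not a separate argument. Finally, our loss has infinitely many pieces and is constructed rather than learned. It would be useful to know what the minimizers of a fixed finite network can express under the same requirement on the landscape.

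\newpage
\appendix
\begin{center}{\Huge\bf Supplemental Material}\end{center}

We prove one lemma for each of the three tasks, and then combine them. Fix a piecewise polynomial $C^3$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let
\[
W(s)=\max(|s|-1,0)^4,
\]
which is convex and $C^3$. We write $m=n-1$. Since $G$ is connected, $L$ maps onto the vectors with sum zero, and its kernel consists of the constant vectors.

\section{The universal objective}

\subsection{Counting}
Choose a positive $C^2$ function $h$, piecewise polynomial on $[-2,1]$, with
\[
h(q)=4/q^2\quad(q\le-2),\qquad h(q)=1/q\quad(q\ge1),
\]
and with $h'>0$ on $(-\infty,-1)$ and $h'<0$ on $(-1,\infty)$. Then $h>1$ on $(-2,1)$. Let $V(q)=\int_{-\infty}^q h$. This function is positive and tends to infinity as $q\to+\infty$.

A \emph{gate} is a closed interval of radius $1$ centered at $-4j$ or $4j^2$, for an integer $j\ge1$. The gates are disjoint and lie in $\{|q|\ge3\}$.

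\begin{lemma}\label{lem:count}
Let $V_0,\dots,V_m$ be $C^2$ functions such that each $V_v-V$ vanishes outside the gates and is constant within distance $1/2$ of the center of each gate. Suppose that on the gates
\begin{equation}\label{eq:tol}
|V_v'(q)-h(q)|\le\frac{h(q)}{1000\,q^2},\qquad |V_v''(q)-h'(q)|\le\frac{|h'(q)|}{2}.
\end{equation}
Then every SOSP of $\sum_vV_v(q_v)$ on the hyperplane $\sum_vq_v=0$ has one coordinate equal to $4m^2$ and all others equal to $-4m$.
\end{lemma}

\begin{proof}
We have $V_v''<0$ on $(-1,\infty)$. If $q_u,q_v>-1$ for distinct $u,v$, then $e_u-e_v$ is a direction of negative curvature. As the sum is zero, exactly one coordinate exceeds $-1$. Call it $q_0$, and note that $q_0\ge m\ge1$.

Write $V_v'(q_v)=(1+\eta_v)h(q_v)$. By stationarity these derivatives have a common value $\lambda$. We have $\lambda=(1+\eta_0)/q_0\le1$, since $\eta_0=0$ unless $q_0\ge3$. On $(-2,-1]$ we have $V_v'=h>1$, so $q_v\le-2$ for $v\ne0$. Hence
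\[
q_v=-2\beta_v\sqrt{q_0},\qquad\text{where }\beta_v=\sqrt{(1+\eta_v)/(1+\eta_0)}.
\]
Put $\beta=\sum_{v\ne0}\beta_v$. The constraint gives $q_0=4\beta^2$ and $q_v=-4\beta_v\beta$.

Since all $|\eta_v|\le10^{-3}$, every coordinate has absolute value at least $m$. Then \eqref{eq:tol} gives $|\eta_v|\le10^{-3}m^{-2}$, and so $|\beta_v-1|\le2\cdot10^{-3}m^{-2}$. It follows that $|q_0-4m^2|<0.02$ and $|q_v+4m|<0.02$. At such points $V_v'=h$. Thus all $\eta_v$ vanish and all $\beta_v$ equal $1$.
\end{proof}

\subsection{Numbering}
Fix $n$. Define \emph{levels} $c_j=(10n)^j$ for $1\le j\le m$, and put $c_0=-\sum_{j\ge1}c_j$ and $\kappa=nc_m$. Choose a piecewise polynomial $C^3$ function $U\ge0$ such that:
\begin{itemize}
\item $U(r)=\kappa(r-c_j)^2$ near each level $c_j$. This formula holds on all of $(-\infty,c_1]$ for $j=1$, and on all of $[c_m,\infty)$ for $j=m$.
\item On each gap $[c_j,c_{j+1}]$, $1\le j<m$, the function $U$ is symmetric about the midpoint, $U'>0$ on the open left half, and $|U'|\le\frac32c_{j+1}$. Also $U''=-3$ at distance at least $1$ from both ends.
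\end{itemize}
Such a function exists. The last condition prescribes the value $U'(c_j+1)=\frac32(c_{j+1}-c_j)-3$, which is below the bound. So we can interpolate $U'$ on $[c_j,c_j+1]$ and reflect.

\begin{lemma}\label{lem:number}
The SOSPs of
\[
\Phi(r_1,\dots,r_m)=\Big(c_0+\sum_vr_v\Big)^2+\sum_vU(r_v)
\]
are exactly the permutations of $(c_1,\dots,c_m)$.
\end{lemma}

\begin{proof}
The permutations have $\Phi=0$, so they are minimizers. Conversely, take an SOSP and put $R=c_0+\sum_vr_v$. Stationarity says that
\begin{equation}\label{eq:force}
U'(r_v)=-2R\qquad\text{for all }v.
\end{equation}
If $R>0$, this forces all $r_v<c_m$. If $R<0$, it forces all $r_v>c_1$. In both cases $|R|\le mc_m<\kappa$, so \eqref{eq:force} gives $c_1-1<r_v<c_m+1$. The diagonal entries $2+U''(r_v)$ of the Hessian are nonnegative. Hence each $r_v$ is at distance less than $1$ from a level $c_{j(v)}$. In that range $U'(r_v)$ has the sign of $r_v-c_{j(v)}$.

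Let $N_j$ count the $v$ with $j(v)=j$. Suppose that some $N_j\ne1$, and take the largest such $j$. Since $\sum_iN_i=m$, we have $j\ge2$. Both $\sum_{1\le i<j}N_ic_i$ and $\sum_{1\le i<j}c_i$ lie in $[0,mc_{j-1}]$, so
\[
|R-(N_j-1)c_j|\le mc_{j-1}+m<c_j/5 .
\]
If $N_j\ge2$, a node with $j(v)=j$ has $U'(r_v)<-\frac85c_j$. By the sign, it lies in the gap $[c_{j-1},c_j]$, where $|U'|\le\frac32c_j$. This is a contradiction. If $N_j=0$, some node has $j(v)=i<j$, and $U'(r_v)>\frac85c_j$. It lies in $[c_i,c_{i+1}]$, where again $|U'|\le\frac32c_j$. This is also a contradiction.

So all $N_j=1$, and $R=\sum_v(r_v-c_{j(v)})$. By \eqref{eq:force}, each summand has the sign of $-R$. Hence $R$ and all summands vanish.
\end{proof}

\subsection{Encoding}
\begin{lemma}\label{lem:encode}
Fix $n$ and $K$. There are nonnegative semialgebraic $C^3$ functions $f_k^+,f_k^-$ on $\R^2$, a constant $C_n$, and an injective real function $\gamma$ on the views with $n$ nodes, with the following property. For every $G$ with $n$ nodes and every node $o$, the function
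\[
E(y)=f^+_{k(o)}\big((Ly)_o,y_o\big)+\sum_{v\ne o}f^-_{k(v)}\big((Ly)_v,y_v\big)
\]
satisfies $y\cdot\nabla E(y)>0$ whenever $\|y\|_\infty\ge C_n$. Its SOSPs are exactly the points $y_v=\gamma(G^\pi,\pi(v))$, where $\pi$ is a numbering with $\pi(o)=0$, and $E$ vanishes at them.
\end{lemma}

\begin{proof}
Put $\Lambda=1+n\sum_{j=0}^m|c_j|$. For parameters $t_j$ and $b_{j,k}$, with $0\le j\le m$ and $k\in[K]$, define
\begin{align*}
\tau_{j,k}(r,y)&=\chi(r-c_j)\,\chi\big(y/(3\Lambda)\big)\,(t_jy-b_{j,k}),\\
f_k^+(r,y)&=\big(r-c_0+\tau_{0,k}(r,y)\big)^2+W(y/\Lambda),\\
f_k^-(r,y)&=U\Big(r+\sum_{j=1}^m\tau_{j,k}(r,y)\Big).
\end{align*}
For a numbering $\pi$, let $c^\pi$ and $b^\pi$ have entries $c_{\pi(v)}$ and $b_{\pi(v),k(v)}$, and let $T^\pi$ be the diagonal matrix with entries $t_{\pi(v)}$. There are finitely many triples $(G,o,\pi)$, so each choice below can be made for all of them at once.

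\emph{Step 1: a bound on linear systems.}
Suppose that $(L+T)y=c^\pi$ with $T$ diagonal and nonnegative. Write $\osc y=\max y-\min y$. Apply the Cauchy--Schwarz inequality along a path, and use that $c^\pi$ has sum zero:
\[
(\osc y)^2\le n\,y^\top Ly\le n\,y\cdot c^\pi\le n\|c^\pi\|_1\osc y .
\]
So $\osc y<\Lambda$. If the diagonal of $T$ is positive, then $\sum_vT_{vv}y_v=0$ gives $\min y\le0\le\max y$, and hence $\|y\|_\infty<\Lambda$.

\emph{Step 2: the unperturbed function.}
Let $E_0$ be $E$ at $(t,b)=0$. Then
\[
E_0(y)=\Phi\big(((Ly)_v)_{v\ne o}\big)+W(y_o/\Lambda).
\]
The map $y\mapsto(((Ly)_v)_{v\ne o},y_o)$ is a linear isomorphism. By Lemma~\ref{lem:number}, the SOSPs of $E_0$ form the disjoint compact segments
\[
Z_\pi=\{y:\ Ly=c^\pi,\ |y_o|\le\Lambda\},\qquad\pi(o)=0.
\]
On them $\|y\|_\infty<2\Lambda$, by Step 1.

The growth of $U$ and $W$ gives $y\cdot\nabla E_0(y)\ge C^{-1}\|y\|^2-C$ for some $C>0$. The parameters change each $f_k^\pm$ only on a fixed compact set. So $\nabla E-\nabla E_0$ is uniformly bounded when all parameters lie in $[-1,1]$. This gives a constant $C_n$ that works for all such parameters.

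\emph{Step 3: the perturbed function.}
As $(t,b)\to0$, the function $E$ tends to $E_0$ in $C^2$ on compact sets. Its SOSPs stay bounded, and any limit of them is an SOSP of $E_0$. So for small $(t,b)$, every SOSP of $E$ lies in a prescribed neighborhood of some $Z_\pi$. If this neighborhood and the parameters are small, the relevant cutoffs equal $1$ there, and $U$ is evaluated in its quadratic range. On the neighborhood we then have
\begin{equation}\label{eq:quad}
E(y)=\sum_v\kappa_v\big[(L+T^\pi)y-c^\pi-b^\pi\big]_v^2+W(y_o/\Lambda),
\end{equation}
where $\kappa_o=1$ and $\kappa_v=\kappa$ for $v\ne o$.

Let $\mathcal P$ be the set of such small parameters for which all $t_j>0$ and all the vectors
\[
y^\pi=(L+T^\pi)^{-1}(c^\pi+b^\pi)
\]
satisfy $\|y^\pi\|_\infty<\Lambda$. This set is open. It is nonempty by Step 1 with $b=0$. For parameters in $\mathcal P$, the right side of \eqref{eq:quad} is strictly convex on all of $\R^n$, and it has its minimum $0$ at $y^\pi$. So every SOSP of $E$ equals some $y^\pi$.

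Conversely, $Ly^\pi-c^\pi=b^\pi-T^\pi y^\pi$ tends to zero with the parameters, and $|y^\pi_o|<\Lambda$. For small enough parameters, $y^\pi$ therefore lies where \eqref{eq:quad} holds. So $E(y^\pi)=0$, and $y^\pi$ is a minimizer.

\emph{Step 4: injectivity.}
Let $T=\operatorname{diag}(t)$, and let $k_H(j)$ be the type of $j$ in $H$. We have $y_v^\pi=\gamma(G^\pi,\pi(v))$, where
\[
\gamma(H,i)=\sum_{j=0}^m z_j\,\big(c_j+b_{j,k_H(j)}\big),\qquad z=(L_H+T)^{-1}e_i .
\]
For $t>0$ all entries of $z$ are positive. This follows from connectedness, by expanding the inverse in a Neumann series around its diagonal part.

Suppose that two views $(H,i)$ and $(H',i')$ give the same rational function of $(t,b)$. Comparing the coefficients of the $b_{j,k}$ shows that they have the same types and the same vector $z$. Hence
\[
(L_H-L_{H'})z=e_i-e_{i'}\qquad\text{for all }t>0.
\]
The derivative of $t\mapsto z$ is $-(L_H+T)^{-1}\operatorname{diag}(z)$, which is invertible. So this identity holds for an open set of vectors $z$. It follows that $L_H=L_{H'}$ and $i=i'$.

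Thus the finitely many views give distinct rational functions. Almost every point of $\mathcal P$ makes $\gamma$ injective, and we fix one such point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Construction.}
For each $n\ge2$, take $f^\pm_{n,k}$, $C_n$ and $\gamma_n$ from Lemma~\ref{lem:encode}. Let $Y_n$ be the midpoint of $J_n=(\frac1{n+1},\frac1n)$, and choose $s_n>0$ with $Y_n\pm s_nC_n\in J_n$. Define
\[
\code(H,i)=Y_n+s_n\gamma_n(H,i).
\]
Every value of $\gamma_n$ is a coordinate of a stationary point in Lemma~\ref{lem:encode}, so $|\gamma_n|<C_n$. The codes of size $n$ therefore form a finite subset of $J_n$. Hence $\code$ is injective, and its image accumulates only at $0$.

The functions
\[
\tilde f^\pm_{n,k}(r,y)=\chi\Big(\frac r{4n}\Big)\,\chi\Big(\frac y2\Big)\,f^\pm_{n,k}\Big(\frac r{s_n},\frac{y-Y_n}{s_n}\Big)
\]
are nonnegative and have compact support. Let $\tilde E$ be the function $E$ of Lemma~\ref{lem:encode} formed from them. Define
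\begin{align*}
\ell_k(q,r,y)=V(q)+W(y)+\sum_{n\ge2}\epsilon_n\Big[&\chi\big(2(q-4(n-1)^2)\big)\,\tilde f^+_{n,k}(r,y)\\
&+\chi\big(2(q+4(n-1))\big)\,\tilde f^-_{n,k}(r,y)\Big].
\end{align*}
Each cutoff in $q$ is supported in its own gate. So the sum is locally finite, and $\ell_k$ is positive and $C^3$. Choose $\epsilon_n>0$ so small that:
\begin{enumerate}
\item[(i)] on the two gates of $n$, the function $q\mapsto\ell_k(q,r,y)-W(y)$ satisfies \eqref{eq:tol} for all $r,y,k$;
\item[(ii)] $\epsilon_n\|\nabla\tilde E\|_\infty<4=W'(2)$ everywhere, for all $(G,o)$ with $n$ nodes.
\end{enumerate}
Both conditions can be met because of the compact supports. Condition (i) does not refer to a graph. It therefore controls these two gates on graphs of every size.

\emph{Part (a).}
Let $q=Lp$. On a sublevel set, all $V(q_v)$ and $W(y_v)$ are bounded. So $y$ is bounded and $q$ is bounded above. Since $\sum_vq_v=0$, the vector $q$ is bounded, and so is $p$ modulo constants.

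\emph{Parts (b) and (c).}
Let $(p,y)$ be an SOSP on a graph with $n$ nodes. Keep $y$ fixed. Then $q$ is an SOSP, on the hyperplane of sum zero, of $\sum_vV_v(q_v)$, where
\[
V_v(q)=\ell_{k(v)}\big(q,(Ly)_v,y_v\big)-W(y_v).
\]
By (i) and Lemma~\ref{lem:count}, there is a node $o$ with $q_o=4m^2$, and $q_v=-4m$ for all $v\ne o$. Every node is therefore at the center of a gate that belongs to the true size $n$.

Now keep $p$ fixed. Then $y$ is an SOSP of
\[
\sum_vW(y_v)+\epsilon_n\tilde E(y).
\]
By (ii), $\|y\|_\infty<2$, and so $\|Ly\|_\infty<4n$. Near $y$, the cutoffs in $\tilde f^\pm_{n,k}$ equal $1$, and $\tilde E(y)=E((y-Y_n\mathbf1)/s_n)$.

Suppose that $\|y-Y_n\mathbf1\|_\infty\ge s_nC_n$. The derivative of $\tilde E$ in the direction $y-Y_n\mathbf1$ is then positive, and $W'(y_v)(y_v-Y_n)\ge0$ for all $v$. This contradicts stationarity. So all $y_v$ lie in $J_n$, where $W$ vanishes. Lemma~\ref{lem:encode} now gives a numbering $\pi$ with
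\begin{equation}\label{eq:min}
\pi(o)=0,\qquad q_o=4m^2,\qquad q_v=-4m\ \ (v\ne o),\qquad y_v=\code(G^\pi,\pi(v)).
\end{equation}

Conversely, each numbering defines by \eqref{eq:min} one point modulo constants. Distinct numberings give distinct points, since $y_v$ determines $\pi(v)$. All these points have the value $V(4m^2)+mV(-4m)$. By (a) a global minimizer exists. It is an SOSP, so it is one of these points. Hence all of them are global minimizers.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gd}}
\begin{proof}
For (a), set $g(\code(H,i))=F(H,i)$. Interpolate linearly between consecutive codes, and keep $g$ constant above the largest code.

For (b), gradient descent preserves the mean of $p$ and does not depend on it, so we work modulo constants. Take a sublevel set $S$ containing $\Omega$, and an open ball $B$ containing the closed unit neighborhood of $S$. Choose $\alpha_0$ so that $1/\alpha_0$ bounds the gradient and the Hessian on $B$. For $\alpha<\alpha_0$, a step from $S$ has length at most $1$ and lowers the objective by at least $\frac\alpha2\|\nabla\cL_G\|^2$. So the iterates stay in $S$.

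On $B$, the objective is built from finitely many semialgebraic functions and logarithms. It is therefore definable in the o-minimal structure $\R_{\exp}$ \cite{wilkie}. A definable $C^1$ function satisfies the Kurdyka--{\L}ojasiewicz inequality \cite{kurdyka}. For such a function, a bounded gradient descent sequence with the decrease above converges to a stationary point \cite{abs}.

It remains to apply the argument of \cite{lee,pp}. The update map is a local diffeomorphism on $B$. Consider a stationary point with a negative Hessian eigenvalue. By the center-stable manifold theorem, it has a neighborhood in which all orbits that never leave lie in a null set. Countably many such neighborhoods cover all these stationary points, and preimages of null sets under a local diffeomorphism are null. So for almost every start the limit is an SOSP, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

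\subsection{Proof of Theorem~\ref{thm:attr}}
\begin{proof}
Fix $n$. By uniform continuity there is $\delta_n>0$ such that, on $n$-node graphs, moving each attribute by less than $\delta_n$ changes $F$ by at most $\epsilon$. Choose points $\bar a_1,\dots,\bar a_{K_n}\in\mathcal A$ and smooth functions $\omega_k\ge0$ on $\R^D$ with sum $1$ on $\mathcal A$, such that $\omega_k(a)>0$ implies $\|a-\bar a_k\|<\delta_n$. Define
\[
P(w,a)=\sum_{k=1}^{K_n}\omega_k(a)\log\big(1+25(w-k)^2\big).
\]
The function $\log(1+25w^2)$ has negative second derivative for $|w|>1/5$. So for $a\in\mathcal A$, every SOSP of $P(\cdot,a)$ lies within $1/5$ of an index $k$ with $\omega_k(a)>0$.

Repeat the construction in Lemma~\ref{lem:encode} with $K_n$ types and two changes. Add $P(w_v,a_v)$ to the term of node $v$, and replace $b_{j,k(v)}$ by $\sum_k\chi(4(w_v-k))\,b_{j,k}$. The bound on $y$ in Step 2 is uniform in $w$ and $a$. Moreover, $\partial E/\partial w_v$ is negative for $w_v\le0$ and positive for $w_v\ge K_n+1$. So all stationary points lie in a fixed compact set.

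At $(t,b)=0$, the variables $y$ and $w_v$ separate. Apply the limit argument of Step 3, letting $a$ vary in the compact set $\mathcal A^n$. For small parameters, every SOSP has $y$ near some $Z_\pi$, and there are indices $k(v)$ with
\[
|w_v-k(v)|<1/4,\qquad\omega_{k(v)}(a_v)>0.
\]
Near such a point, the new function is $\sum_vP(w_v,a_v)$ plus the function of Lemma~\ref{lem:encode} for the types $k(v)$. Hence $y_v=\gamma_n(G^\pi,\pi(v))$, with these types.

Combine the sizes as in the proof of Theorem~\ref{thm:main}. Require also $s_n(K_n+1)<1$, substitute $w/s_n$ for $w$, include a factor $\chi(w/2)$ in $\tilde f^\pm_n$, and add $W(w)$ to the loss. Choose $\epsilon_n$ so that (i) and (ii) hold uniformly in $w$ and $a$, where (ii) now includes the derivatives in $w$. Sublevel sets are compact modulo constants as before.

At an SOSP, Lemma~\ref{lem:count} again selects the gates of the true size, and (ii) puts the point where the outer cutoffs equal $1$. The signs of the derivatives then force $y_v\in J_n$ and $0<w_v<s_n(K_n+1)$, where $W$ vanishes. So $y_v$ is the code of a numbered copy of $G$ whose types satisfy $\|a_v-\bar a_{k(v)}\|<\delta_n$. Define $g$ at each code as the value of $F$ on the decoded graph with attributes $\bar a_{k(v)}$, and interpolate. This gives the error bound.

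The value at an SOSP exceeds $V(4m^2)+mV(-4m)$ by an amount between $0$ and $\epsilon_nn\log(1+25K_n^2)$. A global minimizer is an SOSP, so a small $\epsilon_n$ puts all these values within $\epsilon$ of the minimum. For fixed $a$, the proof of Corollary~\ref{cor:gd}(b) gives convergence to an SOSP.
\end{proof}

\section{Limits of local objectives}

\subsection{Proof of Proposition~\ref{prop:wl}}
\begin{proof}
A covering map $\varphi:\tilde G\to G$ preserves types and maps the neighbors of each node bijectively onto the neighbors of its image. Give each node $u$ of $\tilde G$ the vector $x^{\varphi(u)}$. Then the neighbor sums $s^u$ and $s^{\varphi(u)}$ agree. So do the gradients, because
\[
\nabla_{x^v}\cL_G=\nabla_1\ell_{k(v)}(x^v,s^v)+D\psi_{k(v)}(x^v)^\top\sum_{u\sim v}\nabla_2\ell_{k(u)}(x^u,s^u).
\]
Thus stationary points lift, and $F(\tilde G,u)=F(G,\varphi(u))$. If color refinement does not distinguish $v$ from $v'$, Leighton's construction \cite{leighton} gives a finite connected common cover of $G$ and $G'$ with a node above both. Hence $F(G,v)=F(G',v')$.

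The GESF equation expresses $x^v$ through sums of encoded vectors, weighted by the entries of $\rho(A)$, where $A$ is the adjacency matrix. The matrix $P$ that lifts vectors satisfies $\tilde AP=PA$. On the two finite spectra $\rho$ agrees with a polynomial, so $\rho(\tilde A)P=P\rho(A)$. Exact solutions therefore lift too, and the same argument applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prec}}
\begin{proof}[Proof of (a)]
Write $n=n_1+n_2$ with $n/3\le n_1<n_2$. On $n_i$ nodes there are at least $2^{\binom{n_i}2-n_i}/n_i!$ non-isomorphic graphs with a Hamilton cycle. For a power of two $N=2^{\Omega(n^2)}$, choose such graphs $H_1,\dots,H_N$ on $n_1$ nodes and $H'_1,\dots,H'_N$ on $n_2$ nodes, and give each a root. Let $G_{ij}$ be obtained by joining the roots of $H_i$ and $H_j'$. The new edge is the only bridge, so the $G_{ij}$ are pairwise non-isomorphic. Choose $F$ so that $(F(G_{ij}))$ is a Hadamard matrix.

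Let $z=(z_1,z_2)$ denote the embeddings of the two roots. Take a grid $\Gamma\subset[-M_0,M_0]^{2d}$ with at most $(2M^3)^{2d}$ points that comes within $M^{-2}$ of every point in the maximum norm. For fixed $z$, the minimum of $\cL_{G_{ij}}$ over the other coordinates of the cube has the form $\alpha_i(z)+\beta_j(z)$. By the Lipschitz bound, its minimum over $\Gamma$ is within $1/M$ of the global minimum. So every $z$ that minimizes it over $\Gamma$ has $g(z_1)=F(G_{ij})$.

For large $\lambda$, the matrix with entries
\[
\sum_{z\in\Gamma}g(z_1)\,e^{-\lambda\alpha_i(z)}\,e^{-\lambda\beta_j(z)}
\]
therefore has the signs $F(G_{ij})$. Its rank is at most $|\Gamma|$. Forster's theorem \cite{forster} states that a real matrix with the signs of an $N\times N$ Hadamard matrix has rank at least $\sqrt N$. Hence $(2M^3)^{2d}\ge\sqrt N$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{A discrete objective.}
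For an array $s=(s_{vj})$, with one row $s_v\in\R^n$ for each node, put
\[
Q(s)=\sum_{j=1}^n\Big(\sum_vs_{vj}-(n+1-j)\Big)^2+3n\sum_v\sum_{i<j}(1-s_{vi})s_{vj}.
\]
Call a binary array \emph{valid} if each row consists of ones followed by zeros, and the rows contain $1,2,\dots,n$ ones in some order. A valid array is a numbering of the nodes.

Every other binary array has a single flip that lowers $Q$ by at least $1$. If a row has a zero before a one, flip its first zero. The second term falls by at least $3n$, and the first rises by at most $2n+1$. Now suppose that all rows are sorted. If some column sum exceeds its target $n+1-j$, take the largest such $j$. Some row then has exactly $j$ ones, and we remove its last one. Otherwise take the smallest $j$ whose column sum is below its target. Some row then has exactly $j-1$ ones, and we append a one.

\emph{A continuous objective.}
Choose $U$ as before Lemma~\ref{lem:number}, now with the two levels $0$ and $1$. Require $|U'|\le3/2$ on $[0,1]$ and $U''=-3$ on $[\delta,1-\delta]$, where $\delta=1/(20n^2)$. Take $\kappa$ to be a sufficiently large fixed power of $n$, and keep $U''$ and $U'''$ bounded by $n^{O(1)}$. Let
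\[
\Psi(s)=Q(s)+\sum_{v,j}U(s_{vj}).
\]
The Hessian of $Q$ has diagonal entries $2$ and absolute row sums at most $4n^2$.

Suppose that $\|\nabla\Psi(s)\|\le1/4$ and $\nabla^2\Psi(s)\succeq-I/4$. The derivative at the entry farthest from $[0,1]$ shows, for large $\kappa$, that all entries lie in $[-\delta,1+\delta]$. The diagonal of the Hessian excludes $[\delta,1-\delta]$. So $s$ is within $\delta$ of a binary array $s^*$ in each entry. If flipping an entry of $s^*$ from $0$ to $1$ lowers $Q$, then $\partial Q(s^*)\le-2$ in that entry. This gives
\[
\partial\Psi(s)\le-2+4n^2\delta+\tfrac32<-\tfrac14,
\]
a contradiction. A flip from $1$ to $0$ is symmetric. Hence $s^*$ is valid.

\emph{A local objective.}
Give each node variables $s_v,p_v\in\R^n$ and $z_v,p'_v\in\R^{n\times n}$. Let $\mu_j=(n+1-j)/n$. Let $\theta$ be a fixed smooth function, applied entrywise, that equals $0$ below $1/3$ and $1$ above $2/3$. Put $f_v=n\,\theta(s_v)\sum_{u\sim v}\theta(s_u)^\top$. The term of node $v$ is
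\[
n\|s_v-\mu+(Lp)_v\|^2+3n\sum_{i<j}(1-s_{vi})s_{vj}+\sum_jU(s_{vj})+\|z_v-f_v+(Lp')_v\|^2+\|(Lz)_v\|^2 .
\]
Bars will denote averages over the nodes. We may assume that $\bar p=0$ and $\bar p'=0$. Change variables from $(s,p,z,p')$ to $(s,\xi,\zeta,\xi')$, where
\[
\xi=s-\bar s+Lp,\qquad\zeta=z-\bar f,\qquad\xi'=\bar f-f+Lp' .
\]
Here $\xi$ and $\xi'$ range over the arrays with average zero. The objective becomes
\begin{equation}\label{eq:split}
\Psi(s)+n\|\xi\|^2+\|\zeta+\xi'\|^2+\|L\zeta\|^2 .
\end{equation}
The nonzero eigenvalues of $L$ lie in $[n^{-2},n]$. So the quadratic form in \eqref{eq:split} is positive definite, with eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$. For the same reason, and because $\theta$ is bounded with bounded derivatives, the change of variables and its inverse have first, second and third derivatives bounded by $n^{O(1)}$ everywhere.

Let $C$ be large, and take a point with $\|\nabla\cL_G\|\le n^{-C}$ and $\nabla^2\cL_G\succeq-n^{-C}I$. By the chain rule, $s$ satisfies the two conditions on $\Psi$ above, and $\|\zeta\|<1/4$. Thus $\theta(s)=s^*$ is valid, and every $z_v$ rounds to the integer matrix $\bar f=(s^*)^\top As^*$. The matrix $s^*$ is a row permutation of a fixed invertible triangular matrix. So $\bar f$ determines a numbered copy of $G$, and a readout of $z_v$ gives any property.

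\emph{Precision and number of steps.}
For large $\kappa$, the terms $U$ dominate $Q$ far from the unit cube. Hence the objective is at least $-n^{O(1)}$, and each sublevel set of polynomial height has polynomial radius when $\bar p=0$ and $\bar p'=0$. On any set of polynomial radius, the derivatives up to order three are $n^{O(1)}$.

At a point of such a set that violates one of the two conditions in (b), Taylor's theorem gives a gradient step or a negative-curvature step that lowers the objective by at least $n^{-O(1)}$. The initial value is $n^{O(1)}$, so polynomially many steps suffice. The same bound shows that, in a cube of polynomial size containing a minimizer, every point with value within a small enough $n^{-O(1)}$ of the minimum satisfies both conditions. This gives precision $n^{O(1)}$.
\end{proof}

\end{document}
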